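# Minimal Disjunctive Normal Forms of the Classes of a Monotone Discrete Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of a monotone discrete function can be described by a disjunctive normal form (DNF) whose terms are intervals. For the lowest and the highest class the shortest description is immediate. We study its size and computational cost for the classes in between. Let $M$ count the minimal and maximal vectors of the class, and let $N$ be the combined length of the minlist and the maxlist of the function. With at most three attributes, $15M$ terms always suffice. With four attributes $\lfloor M^2/4\rfloor$ terms may be needed, but $O(N\log N)$ terms suffice. Six attributes may require $\Omega(N^{3/2})$ terms and eight may require $\Omega(N^2)$, the largest possible order. When the number of attributes is unrestricted, the minimisation problem is $\Sigma_2^p$-complete, and it is NP-hard to approximate within $N^\delta$ for some $\delta>0$. This holds for Boolean attributes and three classes, with both lists given. If only the extremal vectors of the class are given, approximation within $M^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.

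**Keywords:** Monotone discrete functions, class functions, minimal disjunctive normal forms, interval covers, order dimension, polynomial hierarchy.

## 1 Introduction

An ordinal classifier is a monotone map from a product of finite chains to a chain of classes. Such a function is determined by its minimal vectors (the minlist), and also by its maximal vectors (the maxlist). Bioch [2] developed the theory of these representations. He showed that dualisation and identification reduce to the same problems for the binary level functions.

To explain a single class one needs a different representation: a set of rules, each bounding some attributes from below or above, and each valid on its own. This is a DNF of the class function. For a positive Boolean function the minimal DNF is just the list of minimal true vectors [16]. An intermediate class, however, is bounded on both sides. Its prime implicants are the intervals from one of its minimal vectors to one of its maximal vectors [18], and many of them may be redundant. Störmer [18] gave a method for finding the minimal DNFs, and Bioch [2, section 3.3] proposed to find them by dualising an auxiliary positive Boolean function.

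In this paper we ask how many rules a class needs, and how hard it is to find the least number. With $M$ and $N$ as in the abstract, our bounds are as follows.

| attributes | always sufficient | sometimes necessary |
|---|---|---|
| at most 3 | $15M$ | $M-1$ |
| 4 | $O(N\log N)$ | $\lfloor M^2/4\rfloor$ |
| 6 | $M^2/4$ (trivial) | $\Omega(N^{3/2})$ |
| 8 or more | $M^2/4$ (trivial) | $\Omega(N^2)$ |

We do not determine the growth in $N$ for five, six or seven attributes.

On the computational side, a third class changes a trivial problem into a $\Sigma_2^p$-complete one, even if both lists are supplied. Hence, unless the polynomial hierarchy collapses, no auxiliary function of the kind proposed in [2] can be constructed in polynomial time for all inputs.

Earlier results on the number of rules concern special cases. Voigt and Wegener [20] proved that the region between two levels $A$ and $B$ of a Boolean lattice is a union of $\max(|A|,|B|)$ intervals. Bouchemakh and Engel [3] extended this to products of chains. Duffus and Sands [5] pose the covering problem for arbitrary antichains in a poset and study it for levels of distributive lattices. They also record an example of Frankl in which $|A||B|$ intervals are needed. Our Theorem 1 gives a linear bound for their problem in every poset of order dimension at most three. For two attributes, exact minimisation is a case of the rectangle covering problem solved by Győri [11] and by Franzblau and Kleitman [8].

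Umans [19] proved that minimising a general Boolean DNF is $\Sigma_2^p$-complete. There the input is an arbitrary DNF, which may have exponentially many prime implicants. Here the function is a difference of two positive functions whose normal forms are known, and all its prime implicants can be listed in polynomial time.

Section 2 contains the definitions. Section 3 proves the bounds on the size of minimal DNFs, and section 4 proves the complexity results. Section 5 lists the remaining questions.

## 2 Class functions and interval covers

Let $X$ be a product of $n$ finite chains, ordered componentwise. Let $f:X\to\{0,\ldots,c\}$ be *positive*, that is, order preserving. Its classes are the sets $T_j=\{x\mid f(x)=j\}$, and its level function $\lambda_j$ is true where $f\ge j$. Following [2], put

$$\min T(f)=\bigcup_{j>0}\min T_j,\qquad \max T(f)=\bigcup_{j<c}\max T_j .$$

We write $N=|\min T(f)|+|\max T(f)|$. For $1\le j\le c$, the minimal true vectors of $\lambda_j$ belong to $\min T(f)$ and its maximal false vectors belong to $\max T(f)$. The dual $f^d$ is obtained by reversing all chains, including the chain of classes.

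**Notation** For subsets $A,B$ of a poset, ${\uparrow}A$ is the upset generated by $A$, ${\downarrow}B$ is the downset generated by $B$, and $[A,B]={\uparrow}A\cap{\downarrow}B$. The least and greatest elements of a product are $\bot$ and $\top$.

A set of the form $C=[A,B]$ is called *convex*. It satisfies $\min C\subseteq A$ and $\max C\subseteq B$, and $C=[\min C,\max C]$. Every class of a positive function is convex.

A *term* is a conjunction of conditions $x_i\ge p$ and $x_i\le q$, so it describes an interval. Let $\rho(C)$ be the least number of intervals whose union is $C$. Thus $\rho(T_j)$ is the least number of terms in a DNF of the $j$th class function.

Every interval inside $C$ extends to a *prime implicant* $[a,b]$ with $a\in\min C$ and $b\in\max C$. A prime implicant contains only one minimal and one maximal element of $C$. Therefore, with $M=|\min C|+|\max C|$,

$$M/2\le\rho(C)\le M^2/4. \tag{1}$$

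If the class $T_0$ or $T_c$ is non-empty, then it has $\rho=M-1$.

**Example 1** This is a version of Frankl's example [5] with four attributes. On $\{0,\ldots,p\}^4$ let

$$f(x)=\text{ if } x_1+x_2<p \text{ then } 0 \text{ else if } x_3+x_4<p \text{ then } 1 \text{ else } 2 .$$

Class 1 has the $p+1$ minimal vectors $(i,p-i,0,0)$ and the $p$ maximal vectors $(p,p,k,p-1-k)$. The vector $(i,p-i,k,p-1-k)$ lies only in the prime implicant with these two endpoints. Hence $\rho(T_1)=p(p+1)=\lfloor M^2/4\rfloor$. □

The procedure illustrated in [2] requires only that the minimal vectors of the class be covered. Example 1 shows that this is insufficient in general: there, $p+1$ prime implicants cover all minimal and all maximal vectors.

## 3 The size of minimal DNFs

### 3.1 Three attributes

We remove extremal vectors one at a time. In dimension three there is always one whose removal loses a region that few intervals can cover.

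Let $Q=\{0,\ldots,h\}^3$. Call $A\subseteq Q$ *generic* if it is an antichain, its coordinates lie in $\{1,\ldots,h-1\}$, and no two of its elements agree in any coordinate. The first lemma is known, see e.g. Dächert and Klamroth [4]. We include a proof because we need both of its forms.

**Lemma 1** *If $X$ is a product of three chains and $A\subseteq X$, then $X\setminus{\uparrow}A$ has at most $2|A|+1$ maximal elements. Equality holds if $X=Q$ and $A$ is generic.*

**Proof** List $A$ in order of non-decreasing third coordinate. In the plane of the first two coordinates, let $S_t$ be the complement of the upset generated by the first $t$ projections. Call a point *exposed* if it is maximal in some $S_t$.

The set $S_0$ has one maximal point. Let $a$ be the $t$th element of $A$. A point that is maximal in $S_t$ but not in $S_{t-1}$ lies on the line $x_1=a_1-1$ or on the line $x_2=a_2-1$. Each line contains at most one such point, so at most $2|A|+1$ points are exposed. Every horizontal section of $X\setminus{\uparrow}A$ is one of the sets $S_t$. Hence projection maps the maximal elements injectively to exposed points.

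Now let $A$ be generic. Then $(a_1,a_2)\in S_{t-1}$. Take the largest $v$ with $(a_1-1,v)\in S_{t-1}$. We have $v\ge a_2$. Also $(a_1,v)\in S_{t-1}$, because no earlier element has first coordinate $a_1$. Thus $(a_1-1,v)$ is first exposed at step $t$. By symmetry, so is a second point, on the line $x_2=a_2-1$. Finally, every $S_t$ now occurs as a section. Raising an exposed point as far as possible in the third coordinate therefore gives a maximal element. □

The *private region* of $a\in A$ is $P_a={\uparrow}a\setminus{\uparrow}(A\setminus\{a\})$. Its maximal elements are called its *corners*. Private regions in dimension three are known to have linear total complexity, from work on hypervolume contributions [6]. We need an explicit count.

**Lemma 2** *The private regions of a non-empty generic set $A$ have at most $4|A|$ corners in total.*

**Proof** Let $W=\max(Q\setminus{\uparrow}A)$. If $w\in W$ and $w_i<h$, then increasing $w_i$ by one gives a vector above some $a\in A$. Necessarily $a_i=w_i+1$, so $a$ is unique. We say that $a$ *blocks* $w$.

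Let $d_a$ be the number of elements of $W$ blocked by $a$. For each $i$, the set $W$ contains the vector with $i$th coordinate $\min_{a\in A}a_i-1$ and the other two coordinates equal to $h$. These three vectors have one blocker each. By Lemma 1,

$$\sum_a d_a\le 3(2|A|+1)-6\le 6|A| .$$

The set $Q\setminus{\uparrow}(A\setminus\{a\})$ has $2|A|-1$ maximal elements. They include the corners of $P_a$, which lie above $a$. They also include the $2|A|+1-d_a$ elements of $W$ not blocked by $a$, which do not lie above $a$. So $P_a$ has at most $d_a-2$ corners. Summing over $a$ proves the lemma. □

**Lemma 3** *Let $A$ and $B$ be generic, with $|A|\ge|B|\ge1$. Then for some $a\in A$ the set $P_a\cap{\downarrow}B$ has at most 15 maximal elements.*

**Proof** Let $E$ be the disjoint union of the sets $\max(P_a\cap{\downarrow}B)$.

First, $E$ is an antichain. Suppose $x\le x'$ in $E$, with $x\in P_a$ and $x'\in P_{a'}$. Then $a\le x'$, so $a=a'$, and maximality gives $x=x'$.

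Next, let $x\in E\cap P_a$. Choose a corner $q\ge x$ of $P_a$ and an element $b\ge x$ of $B$. Since $a\le x\le q\wedge b\le q$, the vector $q\wedge b$ lies in $P_a\cap{\downarrow}B$. Hence $x=q\wedge b$. There are only three coordinates, so $x$ agrees in at least two of them with $q$, or in at least two of them with $b$.

Thus $E$ is contained in the axis-parallel lines through the corners and through the elements of $B$. By Lemma 2 there are at most $3(4|A|+|B|)\le15|A|$ such lines. Each contains at most one element of the antichain $E$. Therefore $|E|\le15|A|$, and the lemma follows by averaging. □

**Algorithm COVER**

Input: Generic sets $A,B\subseteq Q$.
Output: Intervals with endpoints in $A$ and $B$ whose union is $[A,B]$.

1. If $A$ or $B$ is empty, halt.
2. If $|A|\ge|B|$, choose $a$ as in Lemma 3. For every $x\in\max(P_a\cap{\downarrow}B)$, output one interval $[a,b]$ with $x\le b\in B$. Delete $a$ from $A$ and go to 1.
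3. Otherwise perform step 2 with the order of $Q$ reversed and the roles of $A$ and $B$ exchanged.

Recall that a poset has order dimension at most three if its order is the intersection of three linear orders.

**Theorem 1** *Every convex subset $C$ of a finite poset of order dimension at most three satisfies $\rho(C)\le15M$. In particular this holds for every class of a positive function of at most three attributes. For such a class the DNF can be computed in polynomial time from its minimal and maximal vectors.*

**Proof** Map each element to its three ranks in the linear orders. This embeds the poset in a cube $Q$ in which $A=\min C$ and $B=\max C$ are generic. Since

$$[A,B]=[A\setminus\{a\},B]\cup(P_a\cap{\downarrow}B),$$

COVER is correct. It makes at most $M$ deletions and outputs at most 15 intervals for each. Restricted to the poset, these intervals have union $C$.

A product of three chains is the intersection of three lexicographic orders, one starting with each attribute. To obtain polynomial time, first merge the values of each attribute that are not distinguished by any test $x_i\ge a_i$ or $x_i\le b_i$ with $a\in A$, $b\in B$. This preserves the covering problem and leaves at most $(M+1)^3$ vectors. All steps can then be done by inspection. □

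By (1), the resulting DNF is within a factor 30 of the optimum.

### 3.2 Four attributes

Example 1 rules out a bound linear in $M$. In that example, however, class 2 has $(p+1)^2$ minimal vectors, so $N$ is large too. With four attributes this is unavoidable.

**Theorem 2** *Every class of a positive function of four attributes has a DNF with $O(N\log N)$ terms.*

**Proof** We may assume $0<j<c$. Write a vector as $(y,t)$, where $t\in\{0,\ldots,h\}$ is the fourth attribute. If no vector of $\min T(f)$ has fourth coordinate $t>0$, then the sections of $f$ at $t-1$ and $t$ coincide and can be merged. So we may assume $h\le N$. Put

$$U_t=\{y\mid f(y,t)\ge j\},\qquad D_t=\{y\mid f(y,t)\le j\}.$$

The upsets $U_t$ increase with $t$ and the downsets $D_t$ decrease. Hence

$$\{y\}\times[t,t']\subseteq T_j\iff y\in U_t\cap D_{t'} . \tag{2}$$

The convex set $U_0\cap D_h$ has at most $N$ minimal and maximal elements in total. By Theorem 1, the set $(U_0\cap D_h)\times[0,h]$ is a union of at most $15N$ intervals.

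Split $[0,h]$ recursively into halves, obtaining a binary tree of depth $O(\log N)$. For each remaining $(y,t)\in T_j$, take the largest node $I$ with $t\in I$ and $\{y\}\times I\subseteq T_j$. It has a parent $J=[t_0,t_2]$. We treat the case in which $I=[t_1,t_2]$ is the upper child. The other case is the same argument applied to $f^d$. By (2) and the choice of $I$,

$$y\in(U_{t_1}\setminus U_{t_0})\cap D_{t_2}. \tag{3}$$

Consider the projections onto the first three attributes of the following sets:

- $A_J$: the minimal true vectors of $\lambda_j$ with fourth coordinate in $(t_0,t_1]$;
- $W_J$: the maximal false vectors of $\lambda_j$ with fourth coordinate in $[t_0,t_1)$;
- $V_J$: the minimal true vectors of $\lambda_{j+1}$ with fourth coordinate in $(t_0,t_2]$.

Define the convex set

$$R_J={\uparrow}A_J\cap({\downarrow}W_J\setminus{\uparrow}V_J).$$

Every $y$ satisfying (3) lies in $R_J$. Indeed, a minimal true vector of $\lambda_j$ below $(y,t_1)$ has fourth coordinate greater than $t_0$, since $y\notin U_{t_0}$. A maximal false vector of $\lambda_j$ above $(y,t_0)$ has fourth coordinate less than $t_1$, since $y\in U_{t_1}$. Finally $y\notin{\uparrow}V_J$, since $y\in D_{t_2}$.

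We also have $R_J\times I\subseteq T_j$. For let $y\in R_J$. Then $y\in{\uparrow}A_J\subseteq U_{t_1}$. From $y\in{\downarrow}W_J$ we get $f(y,t_0)<j$. So a minimal true vector of $\lambda_{j+1}$ below $(y,t_2)$ would have fourth coordinate greater than $t_0$, which contradicts $y\notin{\uparrow}V_J$. Hence $y\in D_{t_2}$, and (2) applies.

It remains to cover $R_J$. By the dual of Lemma 1, the complement of ${\downarrow}W_J$ has at most $2|W_J|+1$ minimal elements. So ${\downarrow}W_J\setminus{\uparrow}V_J$ is the complement of an upset with at most $2|W_J|+|V_J|+1$ generators. Lemma 1 and Theorem 1 now give

$$\rho(R_J)\le15\,(|A_J|+4|W_J|+2|V_J|+3).$$

The nodes $J$ at one depth of the tree are disjoint, so these bounds sum to $O(N)$ at each depth. □

### 3.3 Lower bounds

**Theorem 3** *There are positive functions with three classes and arbitrarily large $N$ such that*

*a) $n=6$ and $\rho(T_1)=\Omega(N^{3/2})$;*

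*b) $n=8$ and $\rho(T_1)=\Omega(N^2)$.*

**Proof** Take $k$ pairs of attributes with values in $\{0,\ldots,p\}$. Let $s_i=1$ if the sum of pair $i$ is at least $p$, and $s_i=0$ otherwise. This test has $p+1$ minimal true vectors and $p$ maximal false vectors.

Let $f=\varphi(s_1,\ldots,s_k)$, where $\varphi:\{0,1\}^k\to\{0,1,2\}$ is positive. A minimal vector of $\varphi$ with $r$ ones gives $(p+1)^r$ minimal vectors of $f$. A maximal vector of $\varphi$ with $r$ zeros gives $p^r$ maximal vectors of $f$. All extremal vectors of $f$ arise in this way.

Suppose that class 1 of $\varphi$ is a single vector $s$. Choose a minimal true vector in each pair with $s_i=1$, and a maximal false vector in each other pair. The resulting vector lies above exactly one minimal vector of $T_1$ and below exactly one maximal vector of $T_1$. Different choices give different prime implicants, so $\rho(T_1)\ge p^k$.

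For a), take $k=3$ and let $\varphi$ have the level functions

$$\lambda_1=s_1,\qquad \lambda_2=s_1(s_2\vee s_3).$$

Class 1 is $\{100\}$. We have $\min T(\varphi)=\{100,110,101\}$ and $\max T(\varphi)=\{100,011\}$.

For b), take $k=4$ and

$$\lambda_1=s_1s_2\vee s_1s_3\vee s_2s_4,\qquad \lambda_2=s_1s_3\vee s_2s_4 .$$

Class 1 is $\{1100\}$. We have $\min T(\varphi)=\{1100,1010,0101\}$ and $\max T(\varphi)=\{1100,0011,0110,1001\}$.

In both cases $N=\Theta(p^2)$. □

## 4 The complexity of minimisation

**Problem CLASS-DNF**

Input: The lists $\min T(f)$ and $\max T(f)$ of a positive function $f$, with the class of each vector; a class $j$; an integer $k$.
Question: Is $\rho(T_j)\le k$?

The problem belongs to $\Sigma_2^p$. One guesses at most $k$ of the polynomially many prime implicants, and checks that every vector of the class lies in one of them.

### 4.1 Embedding a covering problem in a class

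The next construction makes one chosen part of a class expensive to cover and the rest cheap. It serves the same purpose as Gimpel's elimination of don't-care points [10], see also [1], but it preserves monotonicity. Its mechanism is the product in Example 1.

Let $A,B,A',B'$ be subsets of a product of chains $X_0$. Put

$$s=|A|+|B|+|A'|+|B'|,\qquad Z=[A,B]\setminus({\uparrow}A'\cup{\downarrow}B').$$

Let $\kappa$ be the least number of intervals $[a,b]$, with $a\in A$ and $b\in B$, whose union contains $Z$.

In further products $X_1$ and $X_2$, take an upset $G\subseteq X_1$ with $L$ minimal elements and a downset $H\subseteq X_2$ with $L$ maximal elements. We use two choices:

- *Boolean:* $X_1=X_2=\{0,1\}^L$, with $G=X_1\setminus\{\bot\}$ and $H=X_2\setminus\{\top\}$.
- *Planar:* $X_1=X_2=\{0,\ldots,L-1\}^2$, where $G$ and $H$ consist of the vectors with sum at least $L-1$ and at most $L-1$ respectively.

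In $X_0\times X_1\times X_2$ define

$$U=({\uparrow}A\times G\times X_2)\cup({\uparrow}A'\times X_1\times X_2),$$
$$D=({\downarrow}B\times X_1\times H)\cup({\downarrow}B'\times X_1\times X_2).$$

Let $f$ be 0 outside $U$, 1 on $U\cap D$, and 2 on $U\setminus D$. Since $U$ and $U\setminus D$ are upsets, $f$ is positive.

**Lemma 4** *This function satisfies $L^2\kappa\le\rho(T_1)\le L^2\kappa+Ls^2$. In particular, $\kappa=\lfloor\rho(T_1)/L^2\rfloor$ if $L>s^2$.*

**Proof** Let $g$ range over $\min G$ and $h$ over $\max H$. The upset $U$ is generated by the vectors $(a,g,\bot)$ and $(a',\bot,\bot)$. The downset $D$ is generated by the vectors $(b,\top,h)$ and $(b',\top,\top)$. The endpoints of every prime implicant are among these generators.

A prime implicant containing a vector $(z,g,h)$ with $z\in Z$ must have endpoints $(a,g,\bot)$ and $(b,\top,h)$, where $a\le z\le b$. So each of the $L^2$ pairs $(g,h)$ requires $\kappa$ prime implicants of its own.

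Conversely, $L^2\kappa$ intervals of this form cover all vectors of $T_1$ whose first component lies in $Z$. Every other vector of $T_1$ has its first component in ${\uparrow}A'\cup{\downarrow}B'$. It therefore lies between two generators of which at least one is primed. There are at most $Ls^2$ such pairs. □

### 4.2 Minimisation from the minlist and the maxlist

We reduce from the smallest unsatisfiable subset problem. Its hardness is known, see Liberatore [14]. A short proof is included for completeness.

**Lemma 5** *It is $\Sigma_2^p$-hard to decide whether a set of clauses has an unsatisfiable subset of at most $t$ clauses.*

**Proof** Deciding $\exists x_1\ldots x_k\,\forall y\ \psi(x,y)$, where $\psi$ is a DNF, is $\Sigma_2^p$-complete [17]. Let $\psi$ have $m$ terms. For each literal $\xi\in\{x_i,\overline{x}_i\}$ introduce a *chain* of $m+2$ clauses in new variables:

$$p_{\xi,1},\quad p_{\xi,1}\to p_{\xi,2},\quad\ldots,\quad p_{\xi,m}\to p_{\xi,m+1},\quad p_{\xi,m+1}\to o_i .$$

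From each term of $\psi$ form one more clause: replace every existential literal $\xi$ by $p_{\xi,m+1}$, conjoin $o_1\cdots o_k$, and negate. Put $t=k(m+2)+m$.

If $x$ is a witness, then the chains of its literals and the $m$ term clauses are together unsatisfiable.

Conversely, consider an unsatisfiable subset of size at most $t$. An incomplete chain can be satisfied by making its variables $p$ true before its first missing clause and false from there on. If both chains of some $x_i$ were incomplete, we could also set $o_i=0$ and satisfy the whole subset. So the subset contains a complete chain for every $i$, and these chains define an assignment $x$.

At most $m$ other clauses are present. Hence each opposite chain misses one of its first $m+1$ clauses, and can be satisfied with its last variable $p$ false. Make the chosen chains and all $o_i$ true. For every $y$ some term clause must now fail, which means that $\psi(x,y)$ holds. □

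**Theorem 4** *For positive functions $f:\{0,1\}^n\to\{0,1,2\}$, given by both lists and with $n$ part of the input:*

*a) CLASS-DNF is $\Sigma_2^p$-complete;*

*b) for some constant $\delta>0$, it is NP-hard to approximate $\rho(T_1)$ within a factor $N^\delta$.*

**Proof** Take $r\ge2$ non-tautological clauses in $d$ variables. The assignments falsifying clause $l$ form an interval $[\alpha_l,\beta_l]$ of $\{0,1\}^d$. Let $\tau$ be the size of a smallest unsatisfiable subset. Equivalently, $\tau$ is the least number of these intervals that cover the cube. Put $\tau=\infty$ if the clauses are satisfiable.

*The construction.* Choose a prime $K$ between $(r+d+1)^2$ and twice this number. In the affine plane $\mathbb F_K^2$, let $\Lambda$ be the set of lines with slopes $1,\ldots,r$. A line $\ell$ of slope $l$ carries the interval $[\alpha_\ell,\beta_\ell]=[\alpha_l,\beta_l]$. For a point $\omega$, let $\Lambda_\omega$ be the set of the $r$ lines of $\Lambda$ through $\omega$.

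The Boolean lattice $X_0$ consists of the vectors $(y,u,v,q)$ with

$$y\in\{0,1\}^d,\qquad u,v\subseteq\Lambda,\qquad q\subseteq\mathbb F_K^2 .$$

Here $u$ and $q$ are ordered by inclusion, and $v$ by *reverse* inclusion. Define antichains $A,B,A',B'$ by the upsets and downsets that they generate:

- ${\uparrow}A$: either $|u|\ge2$, or $u=\{\ell\}$ and $y\ge\alpha_\ell$.
- ${\downarrow}B$: either $|v|\ge2$, or $v=\{\ell\}$ and $y\le\beta_\ell$.
- ${\uparrow}A'$: either $|q|\ge2$, or $q=\{\omega\}$ and ($u\not\subseteq\Lambda_\omega$ or $v\not\supseteq\Lambda_\omega$).
- ${\downarrow}B'$: either $q=\emptyset$, or $q=\{\omega\}$ and ($u\not\supseteq\Lambda_\omega$ or $v\not\subseteq\Lambda_\omega$).

Then $Z$ is the union of the $K^2$ cubes

$$Z_\omega=\{(y,\Lambda_\omega,\Lambda_\omega,\{\omega\})\mid y\in\{0,1\}^d\}.$$

*The covering number.* We claim that

$$\kappa=K\min(\tau,K). \tag{4}$$

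An element of $A$ names one or two lines in its component $u$. An element of $B$ names one or two lines in its component $v$. An interval $[a,b]$ can meet $Z_\omega$ only if all the named lines pass through $\omega$. This leaves two kinds of interval:

1. At least two distinct lines are named. Then the interval meets at most one cube.
2. Only one line $\ell$ is named. Then in each of the $K$ cubes with $\omega\in\ell$, the interval covers exactly the vectors with $y\in[\alpha_\ell,\beta_\ell]$.

In a cover, each cube is met by an interval of the first kind or by at least $\tau$ intervals of the second kind. Divide the unit cost of each interval equally among the cubes that it meets. Each cube receives at least $\min(1,\tau/K)$, which gives the lower bound in (4).

If $\tau$ is finite, use all $K$ lines of each slope in a smallest unsatisfiable subset. This covers $Z$ with $K\tau$ intervals. In any case $K^2$ intervals suffice: for each $\omega$, let both endpoints name two lines through $\omega$. This proves (4).

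*The two lists.* Apply Lemma 4 with $L=s^2+1$ and the Boolean choice of $G$ and $H$. We show that both lists of $f$ can be computed in time polynomial in $K$.

Each of the four sets above has an explicit decision tree of polynomial size. The tree scans $u$, $v$ or $q$ until it finds a second element. If there is exactly one element, it then tests a single conjunction or disjunction of literals.

If a decision tree on Boolean attributes recognises a set, then every minimal element of the set is the least vector of some leaf. Likewise every maximal element is the greatest vector of some leaf. Hence $s$ and $L$ are polynomial in $K$.

The sets $G$ and $H$ have trees with $L+1$ leaves. Running the six trees in succession gives a decision tree of polynomial size for $f$. Its leaves supply polynomially many candidates for the extremal vectors of each class. A candidate is tested by evaluating $f$ at its lower or upper neighbours. This produces both lists, and $N\le K^{\gamma}$ for an absolute constant $\gamma$.

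*Conclusion.* For $t\le r$, Lemma 4 and (4) give

$$\tau\le t\iff\rho(T_1)<L^2(Kt+1).$$

With Lemma 5 this proves a).

If the clauses are unsatisfiable, then $\rho(T_1)<L^2K(r+1)$. If they are satisfiable, then $\rho(T_1)\ge L^2K^2$. The ratio of these bounds is $K/(r+1)\ge\sqrt K\ge N^{1/(2\gamma)}$, which proves b). □

**Corollary 1** *Unless $\mathrm{NP}=\Sigma_2^p$, no polynomial-time algorithm converts the two lists of every positive function into a hypergraph on the prime implicants of a given class whose minimal transversals are the irredundant prime DNFs of that class.*

**Proof** The existence of a transversal of size at most $k$ is an NP property. Such an algorithm would therefore place CLASS-DNF in NP. □

### 4.3 Two variants

The prime implicants of a class depend only on its own extremal vectors. By (1), taking all of them is within a factor $M/2$ of the optimum. From this input alone, the exponent of $M$ cannot be improved unless $\mathrm P=\mathrm{NP}$.

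**Theorem 5** *Let $0<\varepsilon<1$. Given only $\min T_1$ and $\max T_1$ for a positive function $f:\{0,1\}^n\to\{0,1,2\}$, it is NP-hard to approximate $\rho(T_1)$ within a factor $M^{1-\varepsilon}$.*

**Proof** Satisfiability remains NP-complete when every clause is entirely positive or entirely negative [9]. In the cube $X_0$ of assignments, the negative clauses exclude an upset ${\uparrow}A'$ and the positive clauses exclude a downset ${\downarrow}B'$, with one generator for each clause. Take $A=\{\bot\}$ and $B=\{\top\}$. Then $\kappa=1$ if the formula is satisfiable, and $\kappa=0$ otherwise.

Apply Lemma 4 with the Boolean choice and $L=s^e$, where $e>2/\varepsilon$ is a fixed integer. The sets $U$ and $D$ have at most $2L+s$ generators in total. Pairwise comparisons select $\min T_1$ and $\max T_1$ from them, and $M\le3L$.

In the satisfiable case $\rho(T_1)\ge L^2$, and otherwise $\rho(T_1)\le Ls^2$. The ratio $L^{1-2/e}$ exceeds $M^{1-\varepsilon}$ for all large $s$. □

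**Theorem 6** *For every fixed $n\ge8$, CLASS-DNF is NP-complete for functions with three classes on $n$ chains of unrestricted length.*

**Proof** After merging attribute values as in Theorem 1, at most $(M+1)^n$ vectors remain. A cover can then be checked in polynomial time.

It is NP-hard to cover a finite set of points in the plane by the fewest axis-parallel unit squares [7]. Only polynomially many squares need to be considered. After replacing coordinates by ranks, we obtain points in $\{0,\ldots,h\}^2$ and a list of rectangles covering them, with $h$ polynomial in the input size.

Let $X_0=\{0,\ldots,h\}^4$. Map each point $(x_1,x_2)$ to $(x_1,x_2,h-x_1,h-x_2)$. The images form an antichain $P$. For each rectangle $[l_1,r_1]\times[l_2,r_2]$, put

$$(l_1,l_2,h-r_1,h-r_2)\ \text{ into } A,\qquad (r_1,r_2,h-l_1,h-l_2)\ \text{ into } B .$$

An interval $[a,b]$ contains the image of a point exactly when the point lies in the rectangles of both $a$ and $b$. Take $A'=\min(X_0\setminus{\downarrow}P)$ and $B'=\max(X_0\setminus{\uparrow}P)$. Then $Z=P$, and $\kappa$ is the size of a smallest rectangle cover.

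Now apply Lemma 4 with the planar choice and $L=s^2+1$. The resulting function has eight attributes and a domain of polynomial size, so both lists can be found by inspection. For $n>8$, add irrelevant attributes. □

## 5 Conclusions

Dualisation and identification of a monotone discrete function can be handled one level at a time [2]. The description of an intermediate class depends on how two levels interact. With at most four attributes this interaction is limited, and every class has a rule set of nearly linear size in the two lists. With eight attributes a quadratic number of rules may be needed, and minimisation is NP-complete. With an unrestricted number of attributes, three classes already make minimisation $\Sigma_2^p$-complete. By contrast, dualising a positive Boolean function takes quasi-polynomial total time [12], and a superpolynomial lower bound is known under the Exponential Time Hypothesis [13].

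Several questions remain open. We do not know whether Theorem 2 extends to five attributes, whether its logarithmic factor is needed, or whether $3/2$ is the correct exponent for six and seven attributes. The constant in Theorem 1 has not been optimised, and the planar structure of three-dimensional staircases [15] may help to find the best one. We also leave open the complexity of exact minimisation for three to seven attributes.

## References

[1] Allender, E., L. Hellerstein, P. McCabe, T. Pitassi and M. Saks (2008). Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM Journal on Computing* 38, 63-84.

[2] Bioch, J.C. (1998). Dualisation, decision lists and identification of monotone discrete functions. Department of Computer Science, Erasmus University Rotterdam.

[3] Bouchemakh, I. and K. Engel (1992). Interval stability and interval covering property in finite posets. *Order* 9, 163-175.

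[4] Dächert, K. and K. Klamroth (2015). A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization* 61, 643-676.

[5] Duffus, D. and B. Sands (2024). Covering distributive lattices by intervals. arXiv:2401.15718.

[6] Emmerich, M.T.M. and C.M. Fonseca (2011). Computing hypervolume contributions in low dimensions: asymptotically optimal algorithm and complexity results. In: *Evolutionary Multi-Criterion Optimization*, LNCS 6576, 121-135.

[7] Fowler, R.J., M.S. Paterson and S.L. Tanimoto (1981). Optimal packing and covering in the plane are NP-complete. *Information Processing Letters* 12, 133-137.

[8] Franzblau, D.S. and D.J. Kleitman (1984). An algorithm for covering polygons with rectangles. *Information and Control* 63, 164-189.

[9] Garey, M.R. and D.S. Johnson (1979). *Computers and Intractability.* Freeman.

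[10] Gimpel, J.F. (1965). A method of producing a Boolean function having an arbitrarily prescribed prime implicant table. *IEEE Transactions on Electronic Computers* 14, 485-488.

[11] Győri, E. (1984). A minimax theorem on intervals. *Journal of Combinatorial Theory B* 37, 1-9.

[12] Fredman, M. and L. Khachiyan (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21, 618-628.

[13] Kobayashi, Y., K. Kurita and K. Wasa (2026). An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473.

[14] Liberatore, P. (2005). Redundancy in logic I: CNF propositional formulae. *Artificial Intelligence* 163, 203-232.

[15] Miller, E. and B. Sturmfels (2005). *Combinatorial Commutative Algebra*, chapter 3. Springer.

[16] Quine, W.V. (1953). Two theorems about truth functions. *Boletín de la Sociedad Matemática Mexicana* 10, 64-70.

[17] Stockmeyer, L.J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1-22.

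[18] Störmer, H. (1990). *Binary Functions and their Applications.* Lecture Notes in Economics and Mathematical Systems 348, Springer.

[19] Umans, C. (2001). The minimum equivalent DNF problem and shortest implicants. *Journal of Computer and System Sciences* 63, 597-611.

[20] Voigt, B. and I. Wegener (1989). A remark on minimal polynomials of Boolean functions. In: *CSL '88*, LNCS 385, 372-383.
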